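# Conditional functional principal components analysis with heavy tails: Gaussian constants from four moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the conditional mean and covariance function of a fully observed random curve, given a real covariate with a continuous positive density. The almost sure rates of Cardot (2007) require bounded curves. We assume bounded conditional moments, of order two for the mean and four for the covariance, and Hölder dependence on the covariate with exponents at most one. The constants in these conditions are taken as known, and covariance estimation requires that the mean is not too rough.

Our estimators satisfy, in Hilbert norm, the asymptotic error bound that optimal kernel smoothing gives for a real Gaussian response, constant included. This holds at confidence $1-e^{-\ell}$ whenever $1\ll\ell\ll n$, almost surely at a point with $\log\log n$ in place of $\log n$, and almost surely uniformly on interior intervals. None of the three constants can be lowered.

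The main tool is an estimator in Hilbert space whose error has a Gaussian exponential moment under second moment bounds alone. It also gives the Gaussian constant for heavy-tailed mean estimation in $\mathbb R^d$, with a known covariance bound, when $d\ll\ell\ll n$.

**Keywords:** almost sure convergence, covariance operator, exact minimax constant, heavy tails, Karhunen-Loève expansion, PAC-Bayesian inequality.

## 1 Introduction

Functional principal components analysis describes a random curve $Y$ through its mean and the eigenelements of its covariance operator. When a covariate $X$ is recorded with each curve, the same analysis can be carried out conditionally on $X=x$. Its accuracy is then governed by the errors made on the conditional mean $\mu(x)$ and the conditional covariance function $\gamma(x)$.

Cardot (2007) introduced this conditional analysis and studied kernel estimators $\widetilde\mu,\widetilde\gamma$ with bandwidths $h_1,h_2$. His Theorem 1 assumes that $\|Y\|$ is bounded, that $X$ has a regular density, and that the first two conditional moments are Hölder with exponents $\beta$ and $\alpha$. It states that, almost surely,

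$$
\begin{aligned}
\|\widetilde\mu(x)-\mu(x)\|&=O\Big(h_1^\beta+\sqrt{\tfrac{\log n}{nh_1}}\Big),\\
\|\widetilde\gamma(x)-\gamma(x)\|&=O\Big(h_1^\beta+h_2^\alpha+\sqrt{\tfrac{\log n}{n\min(h_1,h_2)}}\Big).
\end{aligned}\tag{1}
$$

Later work gave rates for longitudinal data (Jiang & Wang, 2010) and for functional covariates (Lian, 2011; Chowdhury & Chaudhuri, 2016).

More precise results exist for real responses. Härdle (1984) proved a law of the iterated logarithm for kernel regression. Under Gaussian noise, exact minimax constants are known for the uniform norm (Korostelev, 1993; Donoho, 1994; Gaïffas, 2007) and for a large deviation criterion (Korostelev, 1996). The effect of a rough mean on the rate of variance estimation is studied by Shen *et al.* (2020) and Aronow & Lopatto (2026).

We ask whether the Gaussian constants can still be attained when the response is both infinite dimensional and heavy-tailed. The difficulty is already present without a covariate. For real observations with variance at most $\sigma^2$, Catoni (2012) estimates the mean with error $(1+o(1))\sigma\sqrt{2\ell/n}$ at confidence $1-e^{-\ell}$. For vectors, Lugosi & Mendelson (2019) obtain the Gaussian order with a large constant, and Catoni & Giulini (2017) lose a factor 2.

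In $\mathbb R^d$, combining one-dimensional intervals loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins & Price (2024) showed that this factor can be reduced slightly when $\ell$ dominates $d$, and left open whether it can be removed. The opposite regime, where the dimension dominates, was treated by Lee & Valiant (2022).

We show that the factor can be removed, in any separable Hilbert space. We are not aware of an earlier proof. Under the hypotheses of Section 3, whose constants our estimators use, this improves (1) in four ways.

- Boundedness is replaced by two conditional moments for $\mu$ and four for $\gamma$.
- At a fixed point, $\log n$ becomes $\log\log n$. With $\log n$, the bound holds uniformly in $x$ on interior intervals.
- The constants are explicit, and no estimator can improve them.
- The bound holds at every confidence level $1-e^{-\ell}$ with $1\ll\ell\ll n$, uniformly over the model.

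A new estimator is needed, since (1) can fail for the kernel estimator under these hypotheses.

Section 2 constructs the estimators. Section 3 gives their properties and the matching lower bounds. Section 4 discusses limitations, and the proofs are in the appendix.

## 2 Conditional principal components for heavy-tailed curves

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with $X\in[0,1]$ and $Y\in H=L^2(T)$ for a compact interval $T$. Put $\mathcal H=L^2(T\times T)$ and $(y\otimes z)(t,t')=y(t)z(t')$. All Hilbert norms are written $\|\cdot\|$.

### 2.1 The conditional expansion

Define

$$
\mu(x)=\mathbb E(Y\mid X=x),\qquad \gamma(x)=\mathbb E\big((Y-\mu(x))^{\otimes2}\mid X=x\big).
$$

The integral operator with kernel $\gamma(x)$ has eigenvalues $\lambda_1(x)\ge\lambda_2(x)\ge\cdots\ge0$ and orthonormal eigenfunctions $v_j(x)$. The conditional Karhunen-Loève expansion is the expansion of $Y-\mu(x)$ along these functions. We estimate them by the eigenelements of an estimator of $\gamma(x)$.

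### 2.2 A substitute for weighted sums

A kernel estimator is a sum of weighted observations. We replace this sum by a nonlinear function of its terms.

Throughout, $\xi$ is standard normal, $3\chi$ is an independent chi-square variable with three degrees of freedom, and

$$
q(u)=1+u+u^2/3\ \ge\ 1/4 .
$$

The construction rests on the following inequality.

**Lemma 1.** *Let $U$ be a real random variable with mean zero and finite variance $v$, independent of $\chi$. Then*

$$
\mathbb E\log\{q(U)+v\chi/6\}\ge0 .
$$

Let $G$ be a separable real Hilbert space. Fix $\eta\in(0,1)$ and put $\kappa=4/\eta$. For $z,\lambda\in G$ and a nonnegative self-adjoint operator $C$ of finite rank, set

$$
\Phi(z;\lambda,C)=\mathbb E\log\Big\{q\big(\langle\lambda,z\rangle+\sqrt\kappa\,\|z\|\,\xi\big)+\frac\chi6\big(\langle Cz,z\rangle+\kappa\|z\|^2\big)\Big\}.
$$

Given $z_1,\dots,z_n\in G$, we measure the evidence against a candidate $c\in G$ for the expected sum by

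$$
S(c)=\sup_{\lambda,C}\Big\{\sum_{i=1}^n\Phi(z_i;\lambda,C)-\langle\lambda,c\rangle-\Big(\frac13+\frac\eta8\Big)\|\lambda\|^2-\Big(\frac16+\frac{3\eta}8\Big)\operatorname{tr}C\Big\}.\tag{2}
$$

**Lemma 2.** *For all $z_1,\dots,z_n$, the closed balls*

$$
\{y\in G:\ (1-\eta)\|y-c\|^2\le2S(c)\},\qquad c\in G,
$$

*have a common point. Their common point of least norm is a Borel function of $(z_1,\dots,z_n)$.*

We denote this point by $R_{1,\eta}(z_1,\dots,z_n)$. For $\sigma>0$ we put

$$
R_{\sigma,\eta}(z_1,\dots,z_n)=\sigma R_{1,\eta}(z_1/\sigma,\dots,z_n/\sigma).
$$

Several ingredients are borrowed. Logarithms of quadratic polynomials come from Catoni (2012), who uses $1+u+u^2/2$. The Gaussian perturbation of $\lambda$ and its PAC-Bayesian analysis come from Catoni & Giulini (2017). Gaussian randomization of an operator appears in Depersin & Lecué (2022), and the criterion we use for balls to intersect is the one behind the extension theorem of Kirszbraun (1934).

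The new step is to split Catoni's coefficient $1/2$ into $1/3$ along the tested direction and $1/6$ along the competing directions, which $C$ represents. This split was suggested by the inequality $u\log u-u+1\ge3(u-1)^2/(2u+4)$, familiar from proofs of Pinsker's inequality.

### 2.3 Estimators of the conditional moments

The estimators use Hölder exponents $\beta,\alpha$, Hölder constants $L_1,L_2$, standard deviation bounds $\sigma_1,\sigma_2$ and a moment bound $M$. These are specified in Section 3. We treat both targets together by writing

$$
(\theta,s,L,\sigma)=(\mu,\beta,L_1,\sigma_1)\qquad\text{or}\qquad(\theta,s,L,\sigma)=(\gamma,\alpha,L_2,\sigma_2).
$$

For a level $\ell>1$, let

$$
a_n=1/\log(n/\ell),\qquad n_0=\lceil a_nn\rceil,\qquad k=\lceil(n/\ell)^{1/(2\beta+1)}\rceil .
$$

The first $n_0$ observations give pilot estimators. Divide $[0,1]$ into $k$ equal cells. On a cell containing $N\ge1$ of these observations, define the constant values

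$$
\check\mu=R_{M/\sqrt N,\,1/2}\big((Y_i/N)_i\big),\qquad
\check\gamma=R_{M^2/\sqrt N,\,1/2}\big((Y_i^{\otimes2}/N)_i\big)-\check\mu^{\otimes2},
$$

where $i$ runs over the observations in the cell. Both pilots are zero on empty cells.

The other observations receive weights of the type introduced by Sacks & Ylvisaker (1978). Let $r=r(x)$ be the unique positive solution of

$$
\sum_{n_0<i\le n}K_i^2=2\sigma^2\ell,\qquad K_i=(r-L|X_i-x|^s)_+ .\tag{3}
$$

Put $w_i=K_i/\sum_jK_j$ and $|w|^2=\sum_iw_i^2$. Let $Z_i=Y_i$ when $\theta=\mu$. When $\theta=\gamma$, we use residuals, as Hall & Carroll (1989) do, and let $Z_i=(Y_i-\check\mu(X_i))^{\otimes2}$. The estimator is

$$
\widehat\theta_{n,\ell}(x)=\check\theta(x)+R_{(\sigma+a_n)|w|,\ \ell^{-1/2}}\Big(\big(w_i(Z_i-\check\theta(x))\big)_{n_0<i\le n}\Big).\tag{4}
$$

For $\theta=\gamma$, we then project (4) on the closed convex cone of symmetric nonnegative definite kernels. This cannot increase the error.

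### 2.4 Choosing the level

For almost sure bounds, the estimator is updated only along a subsequence. Let $n'$ be the largest number of the form $\lfloor e^{j/\log j}\rfloor$, $j\ge3$, that does not exceed $n$. The pointwise version is

$$
\widehat\theta^{\,\rm p}_n(x)=\widehat\theta_{n',\ell}(x),\qquad \ell=\log\log n'+3\log\log\log n'.
$$

The uniform version is

$$
\widehat\theta^{\,\rm u}_n(x)=\widehat\theta_{n',\ell}(x'),\qquad \ell=\frac{\log n'}{2s+1}+2\log\log n',
$$

where $x'$ is a multiple of $(n')^{-1/(2s+1)}$ nearest to $x$. All estimators are set to zero for the finitely many $n$ at which these formulas are undefined.

## 3 Convergence and optimality properties

Our first result is a finite sample property of $R_{\sigma,\eta}$.

**Theorem 1.** *Let $V_1,\dots,V_n$ be independent random elements of $G$ such that, for some $\sigma,\tau>0$,*

$$
\sup_{\|e\|=1}\sum_i\mathbb E\langle V_i,e\rangle^2\le\sigma^2,\qquad\sum_i\mathbb E\|V_i\|^2\le\tau^2 .
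$$

*Put $m=\sum_i\mathbb EV_i$. For every $\eta\in(0,1)$, the estimator $R=R_{\sigma,\eta}(V_1,\dots,V_n)$ satisfies*

$$
\mathbb E\exp\Big\{\frac{(1-\eta)\|R-m\|^2}{2\sigma^2}\Big\}\le\exp\Big\{\frac{2\tau^2}{\eta\sigma^2}\Big\}.\tag{5}
$$

*Hence, for every $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$
(1-\eta)\|R-m\|^2\le2\sigma^2\ell+4\tau^2/\eta .\tag{6}
$$

*For $\eta=2\tau/(\sigma\sqrt{2\ell}+4\tau)$, this gives $\|R-m\|\le\sigma\sqrt{2\ell}+4\tau$.*

For comparison, replace $R-m$ by a centered Gaussian vector whose covariance has norm $\sigma^2$ and trace $\tau^2$. The left side of (5) is then at most $\exp\{\tau^2/(2\eta\sigma^2)\}$, and it is infinite at $\eta=0$. Note also that, for fixed $\eta$, our estimator depends on neither $\tau$ nor $\ell$.

The moments in Theorem 1 are uncentered. Centering at a pilot estimator answers the question left by Gupta *et al.* (2024) in the regime where $\ell$ dominates $d$.

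**Corollary 1.** *Consider $n$ i.i.d. vectors in $\mathbb R^d$ with arbitrary mean and covariance at most $\sigma^2I$, where $\sigma$ is known. If $d=o(\ell)$ and $\ell=o(n)$, there is an estimator of the mean whose error is at most $(1+o(1))\sigma\sqrt{2\ell/n}$ with probability at least $1-e^{-\ell}$, uniformly over these distributions.*

We return to the conditional problem. For the mean, we assume the following for all $u,z\in[0,1]$.

**(A.1)** $X$ has a continuous positive density $f$ on $[0,1]$.

**(A.2)** $\|\mu(u)-\mu(z)\|\le L_1|u-z|^\beta$, with $0<\beta\le1$.

**(A.3)** $\mathbb E(\|Y\|^2\mid X=u)\le M^2$, and $\operatorname{Var}(\langle Y,e\rangle\mid X=u)\le\sigma_1^2$ for all unit $e\in H$.

For the covariance we add two conditions.

**(A.4)** $\|\gamma(u)-\gamma(z)\|\le L_2|u-z|^\alpha$, with $0<\alpha\le1$ and $\beta>\alpha/(2\alpha+2)$.

**(A.5)** $\mathbb E(\|Y\|^4\mid X=u)\le M^4$, and $\operatorname{Var}(\langle(Y-\mu(u))^{\otimes2},e\rangle\mid X=u)\le\sigma_2^2$ for all unit $e\in\mathcal H$.

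All constants are positive, and $M$ is taken large enough that $M>\sigma_1$ and $M^2>\sigma_2$. The restriction on $\beta$ in (A.4) holds whenever $\beta>1/4$ or $\beta\ge\alpha/2$. Cardot's hypotheses, with exponents in $(0,1]$, imply (A.1)–(A.5) for suitable constants, with $\min(\alpha,\beta)$ in place of his $\alpha$.

Fix $f$ and the constants. Let $\mathcal P$ be the class of laws satisfying (A.1)–(A.3) if $\theta=\mu$, and (A.1)–(A.5) if $\theta=\gamma$. Define

$$
\rho_n(x,\ell)=L^{\frac1{2s+1}}\left\{\frac{(s+1)(2s+1)}{2s^2}\cdot\frac{\sigma^2\ell}{nf(x)}\right\}^{\frac s{2s+1}},
$$

and let $J\subset(0,1)$ be a compact interval of positive length. The next theorem is our replacement for (1). The estimators in it do not use $f$.

**Theorem 2.** *The following statements hold for $\theta=\mu$ and for $\theta=\gamma$.*

*(i) If $\ell_n\to\infty$ and $\ell_n/n\to0$, then for every $\epsilon>0$ and all large $n$,*

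$$
\sup_{P\in\mathcal P}\ \sup_{x\in J}\ P\Big(\|\widehat\theta_{n,\ell_n}(x)-\theta(x)\|>(1+\epsilon)\rho_n(x,\ell_n)\Big)\le e^{-\ell_n}.
$$

*(ii) For every $P\in\mathcal P$ and $x\in(0,1)$,*

$$
\limsup_{n\to\infty}\frac{\|\widehat\theta^{\,\rm p}_n(x)-\theta(x)\|}{\rho_n(x,\log\log n)}\le1\qquad a.s.\tag{7}
$$

*(iii) For every $P\in\mathcal P$,*

$$
\limsup_{n\to\infty}\ \sup_{x\in J}\frac{\|\widehat\theta^{\,\rm u}_n(x)-\theta(x)\|}{\rho_n\big(x,\frac{\log n}{2s+1}\big)}\le1\qquad a.s.\tag{8}
$$

At an endpoint of $[0,1]$, the proofs of (i) and (ii) apply with $f(x)/2$ in place of $f(x)$.

Let $\widehat\lambda_j(x),\widehat v_j(x)$ be the eigenelements of the covariance estimator, with signs chosen so that $\langle\widehat v_j(x),v_j(x)\rangle\ge0$. Put $\delta_j(x)=2\sqrt2/\min_{i\ne j}|\lambda_i(x)-\lambda_j(x)|$.

**Corollary 2.** *Under (A.1)–(A.5), the three bounds of Theorem 2 for $\gamma$ remain true when the error is replaced by $\sup_j|\widehat\lambda_j(x)-\lambda_j(x)|$. For laws whose eigenvalues are distinct and positive at the points considered, they also hold for $\sup_j\|\widehat v_j(x)-v_j(x)\|/\delta_j(x)$.*

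The constants of Theorem 2 cannot be improved, even for bounded curves.

**Theorem 3.** *Let $\theta=\mu$ or $\theta=\gamma$. For every $\epsilon>0$ there is a subclass $\mathcal P_0\subset\mathcal P$, on which $\|Y\|$ is uniformly bounded, such that the following hold for any sequence of estimators $\bar\theta_n$ and any $x\in(0,1)$.*

*(i) If $\ell_n\to\infty$ and $\ell_n/n\to0$, then*

$$
e^{\ell_n}\sup_{P\in\mathcal P_0}P\big(\|\bar\theta_n(x)-\theta(x)\|\ge(1-\epsilon)\rho_n(x,\ell_n)\big)\to\infty .
$$

*(ii) For some $P\in\mathcal P_0$, the upper limit in (7), computed for $\bar\theta_n$, is at least $1-\epsilon$ on an event of probability at least $1/2$.*

*(iii) The same is true of the upper limit in (8).*

These lower bounds use a one-dimensional submodel and familiar testing arguments. The many-bump construction is in the spirit of Korostelev (1993), and random signs along a sequence of sample sizes are used by Duchi & Haque (2024). Together, Theorems 2 and 3 show that heavy tails and infinite dimension cost nothing to first order.

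Finally, the kernel estimator does not satisfy (1) under our hypotheses.

**Proposition 1.** *Let $\widetilde\mu$ be the Nadaraya-Watson estimator with a bounded, nonnegative, compactly supported kernel that is bounded away from zero near the origin. Take $h_n=n^{-a}$ with $1/(2\beta+1)\le a<1$, and $x\in(0,1)$. There is a law satisfying (A.1)–(A.3) for which*

$$
\limsup_{n\to\infty}\frac{\|\widetilde\mu(x)-\mu(x)\|}{h_n^\beta+\sqrt{\log n/(nh_n)}}=\infty\qquad a.s.
$$

## 4 Concluding remarks

Our results determine the attainable accuracy when the constants in (A.2)–(A.5) are known. We have not shown that the same accuracy is possible without a variance bound, and we give no polynomial time algorithm for $R_{\sigma,\eta}$. We do not claim optimality for the coefficient of $\tau^2$ in (5), or for the constants in Corollary 2. Discretely observed curves are not covered.

Theorem 1 requires neither identical distributions nor any assumption on the design. Conditionally on the covariates, it can therefore replace the weighted sum in other linear smoothers, including local polynomials and kernel methods with functional covariates.

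## Appendix: Proofs

### Proof of Lemma 1

The function $\log q(u)-u+u^2/6$ vanishes at zero and has derivative $u^3/(9q(u))$, so it is nonnegative. Since also $q\ge1/4$,

$$
y:=-\mathbb E\log q(U)\le\min(v/6,\ \log4).
$$

If $y\le0$ the claim is immediate, so assume $y>0$.

We have $\mathbb E\chi=1$ and $\mathbb E\chi^2=5/3$. For $c\ge0$, the function $u\mapsto u^{-1}\log(1+cu)=\int_0^c(1+tu)^{-1}dt$ is convex on $(0,\infty)$. Jensen's inequality under the size-biased law of $\chi$ gives

$$
\mathbb E\log(1+c\chi)\ge\tfrac35\log\big(1+\tfrac53c\big).
$$

Apply this conditionally on $U$, with $c=v/(6q(U))$. Then use the convexity of $t\mapsto\log(1+be^t)$ for $b\ge0$, and finally $v\ge6y$:

$$
\begin{aligned}
\mathbb E\log\{q(U)+v\chi/6\}
&\ge-y+\tfrac35\,\mathbb E\log\Big(1+\tfrac{5v}{18}e^{-\log q(U)}\Big)\\
&\ge-y+\tfrac35\log\big(1+\tfrac53ye^y\big).
\end{aligned}
$$

The last expression is nonnegative exactly when

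$$
\psi(y):=e^{-y}+\tfrac53y-e^{2y/3}\ge0 .
$$

Now $\psi(0)=\psi'(0)=0$, and $\psi''$ is decreasing with $\psi''(0)>0$. Thus $\psi$ is convex and nonnegative up to some point, and concave afterwards. Moreover,

$$
\psi(\log4)=\tfrac14+\tfrac53\log4-4^{2/3}>0.25+2.31-2.52>0 .
$$

Hence $\psi\ge0$ on $[0,\log4]$. ∎

### Proof of Lemma 2

By Jensen's inequality, $\Phi(z;\lambda,C)$ grows at most logarithmically in $\|\lambda\|+\operatorname{tr}C$. So $S$ is finite and locally bounded above. It is convex, and therefore continuous.

Let $\pi$ be a probability on finitely many points $c_1,\dots,c_p$. Put

$$
\bar c=\sum_j\pi_jc_j,\qquad\lambda^{j}=\bar c-c_j,\qquad C=\sum_j\pi_j\langle\lambda^{j},\cdot\rangle\lambda^{j},\qquad D=\operatorname{tr}C=\sum_j\pi_j\|c_j-\bar c\|^2 .
$$

Fix $z\in G$ and draw $j$ from $\pi$, independently of $(\xi,\chi)$. The variable $U=\langle\lambda^{j},z\rangle+\sqrt\kappa\|z\|\xi$ has mean zero and variance $\langle Cz,z\rangle+\kappa\|z\|^2$. Lemma 1 gives

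$$
\sum_j\pi_j\Phi(z;\lambda^{j},C)\ge0 .
$$

Use $(\lambda^{j},C)$ in the supremum defining $S(c_j)$, and average over $j$. Since $-\sum_j\pi_j\langle\lambda^{j},c_j\rangle=D$, we obtain

$$
\sum_j\pi_jS(c_j)\ge D-\frac{1+\eta}2D=\frac{1-\eta}2D .\tag{9}
$$

The case $p=1$ shows that $S\ge0$.

Consider the function

$$
(y,\pi)\mapsto\sum_j\pi_j\big\{(1-\eta)\|y-c_j\|^2-2S(c_j)\big\},
$$

with $y$ in the convex hull of the $c_j$. It is continuous, convex in $y$ and linear in $\pi$. By (9), its minimum over $y$ is nonpositive for every $\pi$. The minimax theorem gives one $y$ at which it is nonpositive for all $\pi$, and this $y$ lies in all $p$ balls. Closed balls are weakly compact, so the whole family has a nonempty closed convex intersection.

For measurability, note that $\Phi$ is continuous in $z$. Each $S(c)$ is thus lower semicontinuous in the data. Take a dense sequence of centers. Intersect the first $p$ balls after enlarging their radii by $1/p$, and let $y_p$ be the point of least norm. This intersection has an interior point, so $y_p$ depends continuously on the radii and is Borel in the data. By continuity of $S$, these closed convex sets decrease to the full intersection. Hence $y_p$ converges to its point of least norm. ∎

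### Proof of Theorem 1

By scaling, assume $\sigma=1$. Lemma 2 gives $(1-\eta)\|R-m\|^2\le2S(m)$. It therefore suffices to prove

$$
\mathbb Ee^{S(m)}\le e^{\kappa\tau^2/2}.\tag{10}
$$

Identify elements of $G$ with their coordinates in an orthonormal basis. Let $\Pi$ be the law of $g=(g_0,g_1,g_2,g_3)$, four independent sequences of i.i.d. $N(0,\kappa)$ variables indexed by this basis. Write $g_j(z)=\sum_lg_{jl}z_l$, with value zero if the series diverges. This is jointly measurable, and for each $z$ the series converges $\Pi$-almost surely. Define

$$
F(g,z)=q(g_0(z))+\frac1{18}\sum_{j=1}^3g_j(z)^2,\qquad F_i(g)=\mathbb EF(g,V_i).
$$

Both are at least $1/4$, and $F_i$ is $\Pi$-integrable. By independence and Fubini's theorem,

$$
W=\int\prod_{i=1}^n\frac{F(g,V_i)}{F_i(g)}\,d\Pi(g)\qquad\text{satisfies}\qquad\mathbb EW=1 .
$$

Given $(\lambda,C)$, let $Q$ be the law of $(g_0+\lambda,\ g_1+\zeta_1,\ g_2+\zeta_2,\ g_3+\zeta_3)$, where the $\zeta_j$ are i.i.d. $N(0,C)$ and independent of $g$. Shifting one sequence by $z\in G$ has Kullback-Leibler divergence $\|z\|^2/(2\kappa)$. By convexity of the divergence,

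$$
\mathrm{KL}(Q,\Pi)\le\frac{\|\lambda\|^2+3\operatorname{tr}C}{2\kappa}=\frac\eta8\|\lambda\|^2+\frac{3\eta}8\operatorname{tr}C .\tag{11}
$$

Under $Q$, the variables $g_j(z)$ are independent. The first is $N(\langle\lambda,z\rangle,\kappa\|z\|^2)$, and the others are $N(0,\langle Cz,z\rangle+\kappa\|z\|^2)$. Consequently

$$
\int\log F(g,z)\,dQ(g)=\Phi(z;\lambda,C).
$$

Using $\log u\le u-1$, we also have

$$
\begin{aligned}
\sum_i\int\log F_i\,dQ
&\le\sum_i\mathbb E\Big\{\langle\lambda,V_i\rangle+\frac{\langle\lambda,V_i\rangle^2}3+\frac{\langle CV_i,V_i\rangle}6+\frac\kappa2\|V_i\|^2\Big\}\\
&\le\langle\lambda,m\rangle+\frac{\|\lambda\|^2}3+\frac{\operatorname{tr}C}6+\frac{\kappa\tau^2}2 .
\end{aligned}\tag{12}
$$

The variational inequality $\int h\,dQ\le\mathrm{KL}(Q,\Pi)+\log\int e^h\,d\Pi$ holds for every $Q$-integrable $h$. For each realization of the sample, apply it to $h=\sum_i\log\{F(\cdot,V_i)/F_i\}$:

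$$
\sum_i\Phi(V_i;\lambda,C)\le\sum_i\int\log F_i\,dQ+\mathrm{KL}(Q,\Pi)+\log W .
$$

The variable $W$ does not depend on $(\lambda,C)$. Inserting (11) and (12) and taking the supremum in (2) gives $S(m)\le\kappa\tau^2/2+\log W$. This proves (10), and hence (5).

Markov's inequality gives (6). For the last assertion, put $b=\sigma\sqrt{2\ell}$. With the stated $\eta$, the right side of (6) is

$$
b^2+2b\tau+8\tau^2\le(b+2\tau)(b+4\tau)=(1-\eta)(b+4\tau)^2 .\qquad∎
$$

### Proof of Corollary 1

We use Theorem 1 of Lugosi & Mendelson (2019). For an absolute constant $c$, it provides an estimator based on $N\ge c\log(2/\delta)$ i.i.d. vectors with covariance $\Sigma$ whose error is at most

$$
c\Big\{\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|_{\rm op}\log(2/\delta)/N}\Big\}
$$

with probability at least $1-\delta$.

Take $N=\lceil\sqrt{n\ell}\,\rceil=o(n)$ and $\delta=e^{-\ell}/2$. On the corresponding event, the resulting pilot $\check m$ has squared error $O(\sigma^2\sqrt{\ell/n})$.

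Condition on the pilot, and form $V_i=(Z_i-\check m)/(n-N)$ from the remaining observations $Z_i$. On that event and for large $n$, the hypotheses of Theorem 1 hold with

$$
\sigma_*^2=\frac{\sigma^2\{1+(\ell/n)^{1/4}\}}{n-N},\qquad\tau^2=d\sigma_*^2 .
$$

Use the last assertion of that theorem at level $\ell+\log2$. With overall probability at least $1-e^{-\ell}$, the error of $\check m+R$ is at most

$$
\sigma_*\big\{\sqrt{2(\ell+\log2)}+4\sqrt d\big\}=(1+o(1))\sigma\sqrt{2\ell/n}.\qquad∎
$$

### Proof of Theorem 2

Write $\ell=\ell_n$, $\rho=\rho_n(x,\ell)$ and $b_n=(\ell/n)^{\beta/(2\beta+1)}$. Every positive power of $\ell/n$ is negligible with respect to every power of $a_n$. All estimates below are uniform in $P\in\mathcal P$ and $x\in J$.

*The pilots.* Put $\ell'=2\ell+\log k=O(\ell/a_n)$. Since $n_0/k$ is of order $a_n\ell/b_n^2$,

$$
k\ell'/n_0=O(b_n^2/a_n^2)\to0 .
$$

By (A.1) and Chernoff's inequality, there are $c,c'>0$ such that every cell contains at least $cn_0/k$ pilot observations, except with probability at most $ke^{-c'n_0/k}\le e^{-2\ell}$.

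Conditionally on the design, apply (6) in each cell with $\eta=1/2$, level $\ell'$, and both moment bounds equal to $M/\sqrt N$. Except with total probability $e^{-2\ell}$, each value of $\check\mu$ is within $2M\sqrt{(\ell'+4)/N}$ of the cell average of the $\mu(X_i)$. The oscillation of $\mu$ on a cell is at most $L_1b_n$.

When $\theta=\gamma$, the same argument applies to $Y^{\otimes2}$, with $M^2$ in place of $M$. Its conditional mean $\gamma+\mu^{\otimes2}$ oscillates by at most $L_2k^{-\alpha}+2ML_1b_n$ on a cell. Thus, in both cases and outside an event of probability at most $3e^{-2\ell}$,

$$
\sup_u\|\check\mu(u)-\mu(u)\|=O(b_n/a_n),\qquad\sup_u\|\check\theta(u)-\theta(u)\|=o(a_n).\tag{13}
$$

*The weights.* For $t>0$,

$$
\int_{\mathbb R}(t-L|u|^s)_+^2\,du=\frac{4s^2}{(s+1)(2s+1)}\,t^{2+1/s}L^{-1/s}.
$$

By the definition of $\rho$ and the continuity of $f$, it follows that for each fixed $c>0$,

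$$
n\,\mathbb E(c\rho-L|X-x|^s)_+^2=(1+o(1))\,c^{2+1/s}\,2\sigma^2\ell .\tag{14}
$$

Take $c=1+\epsilon/2$, and evaluate the sum in (3) at $c\rho$ in place of $r$. Its terms are independent and lie in $[0,c^2\rho^2]$. Since $n_0=o(n)$, its mean exceeds $2\sigma^2\ell$ by a fixed factor for large $n$. Chernoff's inequality gives

$$
r\le(1+\epsilon/2)\rho,\tag{15}
$$

except with probability at most $\exp(-c_\epsilon\ell/\rho^2)$, for some $c_\epsilon>0$. As $\rho\to0$, this is eventually at most $e^{-2\ell}$.

When $K_i>0$ we have $L|X_i-x|^s=r-K_i$. Also, by (3), $\sigma\sqrt{2\ell}\,|w|=\sum K_i^2/\sum K_i$. Therefore

$$
\sum_iw_iL|X_i-x|^s+\sigma\sqrt{2\ell}\,|w|=r .\tag{16}
$$

*The main term.* Condition on the pilot sample and on all covariates, and suppose that (13) and (15) hold. Expectations in this step are conditional. The variables $V_i=w_i(Z_i-\check\theta(x))$, $i>n_0$, are independent.

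If $\theta=\mu$, put $d_i=0$. If $\theta=\gamma$, put $d_i=\mu(X_i)-\check\mu(X_i)$ and $U_i=Y_i-\mu(X_i)$, so that

$$
Z_i=U_i^{\otimes2}+U_i\otimes d_i+d_i\otimes U_i+d_i^{\otimes2}.
$$

In both cases, for unit $e$,

$$
\|\mathbb EZ_i-\theta(X_i)\|=\|d_i\|^2,\qquad\{\operatorname{Var}\langle Z_i,e\rangle\}^{1/2}\le\sigma+2M\|d_i\| .
$$

The restriction in (A.4) is equivalent to $2\beta/(2\beta+1)>\alpha/(2\alpha+1)$. Hence (13) gives $\max_i\|d_i\|^2=o(\rho)$.

If $w_i>0$, then $\|\theta(X_i)-\theta(x)\|\le r=o(a_n)$, and so $\|\mathbb EZ_i-\check\theta(x)\|=o(a_n)$. For large $n$ we therefore have

$$
\sup_{\|e\|=1}\sum_i\mathbb E\langle V_i,e\rangle^2\le(\sigma+a_n)^2|w|^2,\qquad\sum_i\mathbb E\|V_i\|^2=O(|w|^2).
$$

Let $R$ denote the second term of (4). Apply (6) with $\eta=\ell^{-1/2}$ and level $\ell+\log2$. Except with conditional probability $e^{-\ell}/2$,

$$
\Big\|R-\sum_i\mathbb EV_i\Big\|^2\le|w|^2\,\frac{2(\sigma+a_n)^2(\ell+\log2)+O(\sqrt\ell)}{1-\ell^{-1/2}}=(1+o(1))\,2\sigma^2\ell\,|w|^2 .
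$$

Since $\check\theta(x)+\sum_i\mathbb EV_i=\sum_iw_i\mathbb EZ_i$, relations (15) and (16) yield

$$
\begin{aligned}
\|\widehat\theta_{n,\ell}(x)-\theta(x)\|
&\le(1+o(1))\sigma\sqrt{2\ell}\,|w|+\sum_iw_iL|X_i-x|^s+o(\rho)\\
&\le(1+\epsilon/2+o(1))\rho .
\end{aligned}
$$

The total exceptional probability is at most $4e^{-2\ell}+e^{-\ell}/2\le e^{-\ell}$. This proves (i).

*Almost sure bounds.* Let $n_j=\lfloor e^{j/\log j}\rfloor$, so that $n_{j+1}/n_j\to1$.

For the pointwise version, the level at $n_j$ is equivalent to $\log\log n_j$, and $e^{-\ell}\sim1/(j\log^2j)$. This is summable. Part (i) and the Borel-Cantelli lemma give (7).

For the uniform version, apply (i) on a slightly larger interval than $J$. At time $n_j$ there are $O(n_j^{1/(2s+1)})$ grid points. The probability that the bound fails at one of them is $O((\log n_j)^{-2})$, which is summable. Replacing $x$ by $x'$ changes $\theta$ by $O(n^{-s/(2s+1)})=o(\rho)$, and changes $\rho$ by a factor $1+o(1)$. This proves (8). ∎

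### Proof of Corollary 2

Let $\Gamma$ and $\widehat\Gamma$ be the nonnegative compact operators whose kernels are $\gamma(x)$ and its estimator. The deterministic perturbation bounds of Bosq (2000, Lemmas 4.2 and 4.3) are

$$
\sup_j|\widehat\lambda_j(x)-\lambda_j(x)|\le\|\widehat\Gamma-\Gamma\|_{\rm op},\qquad
\|\widehat v_j(x)-v_j(x)\|\le\delta_j(x)\|\widehat\Gamma-\Gamma\|_{\rm op},
$$

the second for simple eigenvalues. The operator norm is at most the norm of the kernel in $\mathcal H$, so Theorem 2 applies. ∎

### Proof of Theorem 3

Fix $\epsilon\in(0,1)$. It suffices to prove the statements with $(1-\epsilon)^2$ in place of $1-\epsilon$.

*A bounded submodel.* Fix a unit $\varphi\in H$. Given $X=u$, let $B$ be Bernoulli with parameter $p(u)=p_0+g(u)/b$. For $\theta=\mu$, take $Y=bB\varphi$. For $\theta=\gamma$, take $Y=\pm\sqrt b\,B\varphi$ with an independent fair sign, so that $\mu=0$. Call this law $P_g$. In both cases

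$$
\theta_g(u)=(bp_0+g(u))\,e
$$

for a fixed unit vector $e$, and the variance that $\sigma^2$ must bound is $b^2p(1-p)$.

Choose $p_0$ small and define $b$ by $b^2p_0(1-p_0)=(1-\epsilon/2)\sigma^2$. Then choose $a>0$ so small that $|g|\le a$ implies $p_0/2\le p\le2p_0$ and

$$
(1-\epsilon)\sigma^2\le b^2p(1-p)\le\sigma^2 .
$$

We have $b^2p\le\sigma^2/(1-2p_0)$ and $bp=O(\sqrt{p_0})$. Since $M>\sigma_1$ and $M^2>\sigma_2$, the remaining moment conditions hold for small $p_0$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws $P_g$ with $|g|\le a$ and $|g(u)-g(z)|\le L|u-z|^s$.

*One bump.* To a triple $(x,n,\ell)$, with $\rho=\rho_n(x,\ell)$, associate

$$
\phi(u)=\min\Big\{(1-\epsilon)^2\rho,\ \big((1-\epsilon)\rho-L|u-x|^s\big)_+\Big\}.
$$

This function satisfies the Hölder condition, and $\phi(x)=(1-\epsilon)^2\rho$. Its support and its flat top both have width of order $\rho^{1/s}$.

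Suppose that $g$ and $g'=g\pm\phi$ are bounded by $a$. The likelihood ratio of $P_{g'}$ to $P_g$ for $n$ observations is $\Lambda=\prod_{i\le n}(1+\Delta_i)$, where

$$
\Delta=\pm\frac{\phi(X)(B-p(X))}{b\,p(X)(1-p(X))}
$$

and $p$ corresponds to $g$. We have $\mathbb E_g\Delta=0$. As $\ell\to\infty$ and $\ell/n\to0$, $\|\Delta\|_\infty\to0$. By (14) and $2+1/s\ge3$,

$$
n\,\mathbb E_g\Delta^2\le(2+o(1))(1-\epsilon)^2\ell .\tag{17}
$$

Under $P_{g'}$, the mean of $\log\Lambda$ is

$$
n\,\mathbb E_g(1+\Delta)\log(1+\Delta)=(\tfrac12+o(1))\,n\,\mathbb E_g\Delta^2,
$$

and its variance is $O(\ell)$. Chebyshev's inequality gives

$$
P_{g'}\big(\log\Lambda>(1-\epsilon)\ell\big)\to0,\tag{18}
$$

uniformly in $g$ and in $x$ on compact subsets of $(0,1)$.

*Part (i).* The two events $E_\pm=\{\|\bar\theta_n(x)-\theta_{\pm\phi}(x)\|\ge\phi(x)\}$ cover the sample space. One of them has probability at least $1/2$ under $P_0$. For that sign, (18) with $g=\pm\phi$ and $g'=0$ gives

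$$
P_{\pm\phi}(E_\pm)\ge(\tfrac12-o(1))\,e^{-(1-\epsilon)\ell}.
$$

This proves (i).

*Families of bumps.* For the other two parts we use $g_\omega=\sum_\nu\omega_\nu\phi_\nu$, where $\omega_\nu=\pm1$ and $\phi_\nu$ is associated with a triple $(x_\nu,n_\nu,\ell_\nu)$.

For (ii), take $x_\nu=x$, $n_\nu=\nu^\nu$ and $\ell_\nu=\log\log n_\nu$, for $\nu\ge\nu_0$. If $\nu_0$ is large, each bump is supported in the flat top of the previous one, and the heights sum to at most $a$. Then $g_\omega$ is an $L$-Lipschitz function of $|u-x|^s$, so $P_{g_\omega}\in\mathcal P_0$. Divide the indices into groups $\{N,\dots,2N-1\}$, with $N$ running over large powers of two.

For (iii), choose disjoint intervals $J_j\subset J$ with lengths of order $j^{-2}$. For $j\ge j_0$, fill the middle third of $J_j$ with centers spaced by $j2^{-j/(2s+1)}$. These centers form one group, with $n_\nu=2^j$ and $\ell_\nu=\log n_\nu/(2s+1)$.

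In this second family the half-widths are of order $(j2^{-j})^{1/(2s+1)}$, which is negligible compared with the spacing. For large $j_0$, the heights are at most $a$, and any two supports are separated by at least $2^{1/s}$ times the larger half-width. A bump of half-width $h$ has height at most $Lh^s$. So the Hölder condition also holds between different bumps, and again $P_{g_\omega}\in\mathcal P_0$.

In both families, a group of size $N$ has $\ell_\nu\sim\log N$ for all its members, and $N\to\infty$ along the groups.

*Parts (ii) and (iii).* Write $P_\omega=P_{g_\omega}$, and let $P_{\omega,\nu}$ be the law with bump $\nu$ removed. Let $\Lambda_\nu$ be the likelihood ratio of $P_{\omega,\nu}$ to $P_\omega$ for $n_\nu$ observations. For distinct members of one group with $n_\nu\le n_{\nu'}$,

$$
\mathbb E_\omega\Lambda_\nu\Lambda_{\nu'}=(1+\mathbb E_\omega\Delta_\nu\Delta_{\nu'})^{n_\nu}\le1+o(1).\tag{19}
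$$

Indeed, in the second family the supports are disjoint. In the first, (17) and the Cauchy-Schwarz inequality give

$$
n_\nu|\mathbb E_\omega\Delta_\nu\Delta_{\nu'}|=O\big(\log N\sqrt{n_\nu/n_{\nu'}}\big)=O(N^{-1/2}\log N).
$$

Put $\Lambda'_\nu=\Lambda_\nu\mathbf 1\{\log\Lambda_\nu\le(1-\epsilon)\ell_\nu\}$. By (18), $\mathbb E_\omega\Lambda'_\nu=1-o(1)$. Also $\mathbb E_\omega(\Lambda'_\nu)^2\le N^{1-\epsilon+o(1)}$. Together with (19), this shows that the group average $N^{-1}\sum_\nu\Lambda'_\nu$ tends to 1 in $L^2(P_\omega)$, uniformly in $\omega$.

Define

$$
E_\nu(\omega)=\big\{\|\bar\theta_{n_\nu}(x_\nu)-\theta_{g_\omega}(x_\nu)\|\ge\phi_\nu(x_\nu)\big\},
$$

and let $E(\omega)$ be the union of these events over the group. Then

$$
\frac1N\sum_\nu P_{\omega,\nu}(E_\nu(\omega))\le\mathbb E_\omega\Big[\mathbf 1_{E(\omega)}\frac1N\sum_\nu\Lambda'_\nu\Big]+o(1)\le P_\omega(E(\omega))+o(1).\tag{20}
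$$

Now draw the signs independently and uniformly. Flipping $\omega_\nu$ leaves $P_{\omega,\nu}$ unchanged and moves $\theta_{g_\omega}(x_\nu)$ by $2\phi_\nu(x_\nu)$. The two corresponding events $E_\nu$ cover the sample space. So the left side of (20) has average at least $1/2$ over $\omega$.

By the reverse Fatou lemma, infinitely many $E_\nu(\omega)$ occur with probability at least $1/2$ under the joint law of signs and data. The same then holds under $P_\omega$ for at least one fixed $\omega$. This proves (ii) and (iii). ∎

### Proof of Proposition 1

Fix a unit $\varphi\in H$, and for small $d>0$ put

$$
A(d)^2=d^{1-1/a}\log(1/d)\log\log(1/d).
$$

When $d=|X-x|$ is small and positive, let $Y$ take each of the values $\pm A(d)\varphi$ with conditional probability $\sigma_1^2/(2A(d)^2)$. In all other cases let $Y=0$. Then $\mu=0$, and (A.2) and (A.3) hold.

Let the kernel $K$ be bounded away from zero on $[-c,c]$. Let $E_n$ be the event that $ch_n/2\le|X_n-x|\le ch_n$, that $Y_n\ne0$, and that $\langle Y_n,\varphi\rangle$ has the sign of

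$$
\sum_{i<n}K\big((X_i-x)/h_n\big)\langle Y_i,\varphi\rangle,
$$

with zero counted as positive.

In this range of distances, $A(d)^2$ is of order $nh_n\log n\log\log n$. The conditional probability of $E_n$ given the past is therefore of order $1/(n\log n\log\log n)$. This series diverges, so by the conditional Borel-Cantelli lemma $E_n$ occurs infinitely often, almost surely.

By Chernoff's inequality and the Borel-Cantelli lemma, $\sum_{i\le n}K((X_i-x)/h_n)=O(nh_n)$ almost surely. Hence, infinitely often, $\|\widetilde\mu(x)\|$ is at least a positive constant times

$$
\sqrt{\frac{\log n\,\log\log n}{nh_n}}.
$$

Since $a\ge1/(2\beta+1)$ implies $h_n^\beta\le(nh_n)^{-1/2}$, the result follows. ∎
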